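# The Value of a Seed: Optimal Calibration of Simulation-based Goodness-of-fit Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Indirect inference, and the co-sufficient samplers built from it, run a simulator at several parameter values with the same seed. The resulting tests need no likelihood and can be much better calibrated than the parametric bootstrap. However, the general guarantees available for simulation-based tests are either conservative or accurate to a fixed power of the sample size, and they do not measure what is gained by reusing a seed.

We determine the best possible calibration for simulators that are analytic in the parameter. Suppose that a test has $n$ observations and $N$ simulator calls, and may use each seed at most $k\le n$ times. Once $N$ exceeds a fixed power of $n$, the minimax gap between the true and nominal type I error, among tests with nontrivial local power, is

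$$\exp\Big\{-\Theta\Big(\min\Big\{n,\ \sqrt{n\,[\,k\log(en/k)+\log N\,]}\Big\}\Big)\Big\}.$$

The upper bound is attained by a randomized test that uses only the simulator and has the asymptotic power of the method-of-moments test that knows the model. The lower bound covers all adaptive procedures. In particular, exponentially accurate $p$-values cost polynomially many simulations if seeds can be reused freely, and exponentially many if each seed is used a bounded number of times.

*Keywords:* Indirect Inference, Co-Sufficient Sampling, Common Random Numbers, Similar Tests, higher-order accuracy, simulation-based inference

## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. observations, to be compared with a parametric model that is available only as a computer program. The program takes a parameter $\theta$ and a random *seed* $\omega$, and returns a record $X_\theta(\omega)$. If the null hypothesis specifies $\theta$, a Monte Carlo test gives an exactly uniform $p$-value. If $\theta$ is unknown, the null distribution of the $p$-value generally depends on it. We call the largest gap between the true and nominal rejection probabilities under the null the *calibration error*. We ask how small it can be made, and how the answer depends on our control of the seed.

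**Co-sufficient Sampling:** Conditioning on a sufficient statistic removes $\theta$ exactly. In special models, the conditional law can be sampled by fixing a seed and adjusting $\theta$ until the simulated statistic matches the observed one [Engen and Lillegård, 1997, Lindqvist and Taraldsen, 2005]. Barber and Janson [2022] and Bhaduri et al. [2025] obtain approximately valid tests without a low-dimensional sufficient statistic, but their methods use the likelihood.

Awan and Cai [2020] extend the fixed-seed approach to general models. Their one-step sampler, OASIS, uses each seed twice. In their experiments it gives nearly uniform $p$-values where the parametric bootstrap, which uses each seed once, is conservative. They do not prove a bound on its calibration error, and they ask whether such methods can give confidence intervals in complex models. Their comparison between one and two uses of a seed motivates this paper.

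**Indirect Inference:** Holding seeds fixed is standard in simulated moment estimation [McFadden, 1989, Gourieroux et al., 1993], where it makes the objective function regular. It is also a classical means of variance reduction [Glasserman and Yao, 1992], and in derivative-free optimization two evaluations per seed already improve the optimal rate [Duchi et al., 2015]. In testing, fixed seeds allow a Monte Carlo $p$-value to be maximized over $\theta$ [Dufour, 2006]. This bounds the type I error from above, but the test may be conservative. Zhao [2026] studies valid critical values when seeds cannot be shared.

**Higher-order Accuracy:** Two-sided guarantees usually come from asymptotic expansions. Under suitable conditions, each iteration of the bootstrap improves the error by a power of $n$ [Beran, 1988, Hall and Martin, 1988]. The implicit bootstrap, which solves the fixed-seed matching equation, is second-order accurate [Orso et al., 2024]. Since every fixed order can be reached without reusing seeds, results of this kind cannot say whether seeds change what is achievable.

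**Our Contributions:** We find the optimal calibration error as a function of the sample size $n$, the number of calls $N$, and the number of times $k$ that a seed may be used. Define

$$R=R(n,N,k)=\min\Big\{n,\ \sqrt{n\,[\,k\log(en/k)+\log N\,]}\Big\}.\tag{1}$$

1) For analytic simulators with identifying summary statistics, and $N$ at least a fixed power of $n$, we construct $p$-values within $e^{-cR}$ of uniform in total variation. They lose no power to first order. The procedure is given no likelihood, moment formula or consistent estimator. Even for $k=1$, its error is smaller than every power of $n$.

2) We prove that every test with nontrivial local power has worst-case error at least $e^{-CR}$.

Thus two uses of a seed give the same order of exponent as one, while $n$ uses give the same order as knowing the model. To our knowledge, neither the dependence on $N$ nor the dependence on $k$ was known. Unlike the results of Barber and Janson [2022], ours concern tests based on a fixed vector of summaries.

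**Organization:** Section 2 sets the notation and Section 3 describes the procedure. Section 4 states the upper and lower bounds. Section 5 gives consequences and examples, and Section 6 discusses limitations. The proofs of the two theorems are in Section 7.

## 2 Background and notation

We write $|\cdot|$ for the Euclidean norm, $x\wedge y=\min(x,y)$, $\Phi$ for the standard normal cdf, and TV for total variation distance. A prime on a map denotes its Jacobian matrix.

Fix dimensions $p,q\ge1$ and a regularity constant $r\in(0,1/2]$. Let $B=[-1,1]^p$, and let $B_\rho$ be its open $\rho$-neighborhood in $\mathbb C^p$. The simulator can be run on $B$, and the null parameter space is $\Theta=[-1+r,1-r]^p$. Other boxes are handled by rescaling. Unless stated otherwise, $c$, $C$ and $\rho$ are positive constants that depend only on $(p,q,r)$ and may change between occurrences.

We often write $\theta=\cos\varphi$ coordinatewise, so that functions on $B$ become $2\pi$-periodic functions of $\varphi$. A periodic function $f$ has Fourier coefficients $f_l$, $l\in\mathbb Z^p$, and truncated series $f^{(n)}(\varphi)=\sum_{|l|\le n}f_le^{il\cdot\varphi}$. The *strip of width* $\rho$ is $\{\varphi\in\mathbb C^p:|\operatorname{Im}\varphi|\le\rho\}$.

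## 3 Methodology

In this section, we formalize access to the simulator and describe the test. The analyst chooses a summary $s=(s_1,s_2):\mathcal X\to\mathbb R^p\times\mathbb R^q$. The first part is used to fit the model and the second to check it.

**Assumption 3.1.**

(R0) The seed $\omega$ has law $P$, and $X_\theta(\omega)\in\mathcal X$ is jointly measurable in $\theta\in B$ and $\omega$. We write $S_\theta(\omega)=s(X_\theta(\omega))$, with mean $\mu(\theta)=(\mu_1(\theta),\mu_2(\theta))$ and covariance $\Sigma(\theta)$.

(R1) For almost every $\omega$, the map $\theta\mapsto S_\theta(\omega)$ extends holomorphically to $B_r$, and $\mathbb E\exp(\sup_{B_r}|S_\theta|^2)\le2$.

(R2) For $\theta,\theta'\in B$, we have $|\mu_1(\theta)-\mu_1(\theta')|\ge r|\theta-\theta'|$ and $\Sigma(\theta)\succeq rI$.

Any sub-Gaussian envelope satisfies the bound in (R1) after $s$ is rescaled.

**Definition 3.2.** Let $\omega_1,\omega_2,\dots$ be unobserved i.i.d. seeds, independent of the data. A *call* specifies a label $t$ and a value $\theta\in B$, and returns $X_\theta(\omega_t)$. An *$(N,k)$-procedure* is a randomized algorithm that sees the data and makes at most $N$ calls, using each label at most $k$ times. Its calls may depend on the data and on earlier answers. It knows $s$ and $r$, and nothing else about the simulator.

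A label plays the role of the argument of `set.seed` in R.

Our benchmark for power is the following oracle. Let $\bar s=n^{-1}\sum_t s(X_t)$, and solve $\mu_1(\hat\theta)=\bar s_1$. This is the matching equation of indirect inference with an infinitely large synthetic sample. Put $G=(-\mu_2'(\mu_1')^{-1},\,I_q)$, $\Gamma=G\Sigma G^\top$, and

$$T^0=\sqrt n\,\Gamma(\hat\theta)^{-1/2}\big(\bar s_2-\mu_2(\hat\theta)\big).\tag{2}$$

Under the null, $T^0$ converges in distribution to $N(0,I_q)$, and $|T^0|^2$ is a version of the overidentification statistic of Hansen [1982].

### 3.1 A smoothed first-order test

A pilot simulation gives polynomial approximations to $\mu$ and $\Sigma$. Using them in (2) gives a computable statistic $T$, specified in Lemma 7.1. From now on we condition on the pilot.

Let $\Lambda=(\log n)^{1/5}$ and $J=\lceil\Lambda\rceil$. Let $W$ have $q$ independent coordinates with the Fejér density $(1-\cos x)/(\pi x^2)$. Divide $\mathbb R$ into $J$ intervals of equal probability under the law of $Z+W_1/\Lambda$, where $Z\sim N(0,1)$ is independent of $W$. Their products are cells indexed by $j\in\{1,\dots,J\}^q$. Let $\pi_j(x)$ be the probability that $x+W/\Lambda$ falls in cell $j$. The excess null probability of that cell is

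$$h_j(\varphi)=\mathbb E_{\theta=\cos\varphi}\,\pi_j(T)-J^{-q}.$$

We will estimate $h_j$ at the true parameter and subtract the estimate. It must have almost no bias, and it must be small enough that the corrected numbers remain probabilities.

### 3.2 Reusing a seed to estimate high frequencies

We need Fourier coefficients of the means of two types of random periodic function $Y$:

- **Type I:** $Y(\varphi)$ is a coordinate of $S_{\cos\varphi}(\omega)$. An evaluation takes one call.
- **Type II:** $Y(\varphi)=\pi_j(T)-J^{-q}$, where $T$ is computed from $X_{\cos\varphi}(\omega_1),\dots,X_{\cos\varphi}(\omega_n)$. An evaluation takes one call on each of $n$ seeds.

For $l\ne0$, choose a coordinate of $l$ of largest absolute value. Let $u_l$ be the vector along that axis with $l\cdot u_l=1$, and set $u_0=0$. For $\varphi$ uniform on $[0,2\pi]^p$, define

$$Z_{l,d}=e^{-il\cdot\varphi}\,2^{-d}\sum_{t=0}^d(-1)^t\binom dt\,Y(\varphi+t\pi u_l),\tag{3}$$

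where $d=0$ if $l=0$. A shift by $\pi u_l$ changes the sign of the $l$-th Fourier coefficient. Hence $Z_{l,d}$ is unbiased for the $l$-th coefficient of $\mathbb EY$, whatever the value of $d$. Because all $d+1$ evaluations share their seeds, (3) is a $d$-th difference of a smooth function, and it is very small when $|l|$ is large.

Throughout, $a=8p+12$, and $c_1$ is a small constant fixed in Lemma 7.3.

> **Algorithm 1: Sketch of $\mathbb EY$**
>
> 1. If $\log N\ge k\log(en/k)$, set $d(l)=0$ and $M=\lfloor N^{1/4}\rfloor$. Otherwise set $d(l)=(k-1)\wedge\lfloor c_1|l|\rfloor$ and $M=n^{4a+8}$.
> 2. For one member of each pair $\pm l$ with $|l|\le n$, let $\hat y_l$ be the average of $M$ independent copies of $Z_{l,d(l)}$. Set $\hat y_{-l}=\overline{\hat y_l}$.
>
> **Output:** the real function $\sum_{|l|\le n}\hat y_le^{il\cdot\varphi}$.

### 3.3 Removing the nuisance parameter

Let $\nu(\varphi)=\mu_1(\cos\varphi)$ and $Q_0=\{\varphi\in[0,\pi]^p:\cos\varphi\in\Theta\}$. Define the larger box $Q$ in the same way, with $r/2$ in place of $r$. On $Q$, the map $\nu$ is injective and $\nu'$ has a bounded inverse. Let $V=\pm\det\nu'$, with the sign that makes $V$ positive on $Q$. This sign is read from the pilot.

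Set $\xi=c_*R$ for a small constant $c_*$. Fix smooth functions $\chi_0,\chi_1,\chi_2$ with values in $[0,1]$, supported in the interior of $Q$. We require $\chi_0=1$ near $Q_0$, and $\chi_{t+1}=1$ near the support of $\chi_t$. Let $\chi$ be the convolution of $\chi_0$ with the $N(0,I/\xi)$ density, and let $\kappa=\chi_2\chi$.

If the true parameter is $\cos\varphi_0$ and $u=\mathbb Es_1(X_1)$, Fourier inversion in the variable $u$ suggests

$$h_j(\varphi_0)\approx\sum_{m\in\mathbb Z^p,\ |m|\le\xi}e^{im\cdot u}\,(2\pi)^{-p}\int_Q\kappa\,h_j\,V\,e^{-im\cdot\nu}\,d\varphi.\tag{4}$$

We estimate the unknown factors in (4) independently. For the exponentials we use the *Poisson product*

$$\Pi(\lambda;y_1,y_2,\dots)=1\{K\le2\lambda\}\prod_{t=1}^K(1+iy_t/\lambda),\qquad K\sim\mathrm{Poisson}(\lambda).$$

> **Algorithm 2: Calibrated $p$-values**
>
> 1. Run the pilot and compute $T$ from the data.
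> 2. Let $L=n^a$. Using Algorithm 1 with fresh seeds each time, compute sketches $\hat\nu_1,\dots,\hat\nu_{2L}$ of the vector $\nu$, and a sketch $\hat h_j$ of each $h_j$. Compute $\hat V$ by the formula for $V$, using a further independent sketch for each coordinate of $\nu$.
> 3. Set $P_m=\Pi(n/2;(m\cdot s_1(X_t))_t)$ and $\tilde P_m(\varphi)=\Pi(L;(-m\cdot\hat\nu_t(\varphi))_t)$. The two Poisson counts are independent, and are shared across $m$ and $\varphi$.
> 4. Compute the real numbers
> $$\check h_j=\sum_{|m|\le\xi}P_m\,(2\pi)^{-p}\int_Q\kappa\,\hat h_j\,\hat V\,\tilde P_m\,d\varphi .$$
> Clip each to $[-n^{-1/8},n^{-1/8}]$, and subtract the average of the clipped values over $j$. Call the results $\bar h_j$.
> 5. Draw a cell $j$ with probability
> $$p_j=(1-n^{-1/10})\big(\pi_j(T)-\bar h_j\big)+n^{-1/10}J^{-q}.$$
>
> **Output:** $U$ uniform on $\prod_{t=1}^q\big((j_t-1)/J,\ j_t/J\big]$.

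**Remark 3.3** (Related Methods). The Poisson product is a truncated version of the Poisson estimator [Beskos et al., 2006]. Unbiased estimation of analytic functions of a mean is classical; see Stefanski [1989] for the normal case. The link between analyticity and exponentially accurate simulation appears in work on Bernoulli factories [Nacu and Peres, 2005], and Lou et al. [2024] turn signed kernels into randomized reductions between known models. Here both the function $h_j$ and the coordinate system $\nu$ in which it can be estimated are unknown. Identity (4) lets us recover their combination from the simulator without plug-in bias.

## 4 Main results

In Section 4.1 we give the guarantee for Algorithm 2. In Section 4.2 we show that its rate cannot be improved.

### 4.1 Calibration and power

**Theorem 4.1.** *There are constants $c_*,c,A,n_0$ and a sequence $\epsilon_n\to0$, depending only on $(p,q,r)$, with the following property. Let $n\ge n_0$, $N\ge n^A$ and $1\le k\le n$. Then Algorithm 2 is an $(N,k)$-procedure, and for every simulator satisfying (R0)–(R2):*

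1. *If the data are i.i.d. from the model at any $\theta\in\Theta$, then*
$$\mathrm{TV}\big(U,\ \mathrm{Unif}[0,1]^q\big)\le e^{-cR(n,N,k)}.$$
2. *For every dataset with $\bar s_1\in\mu_1(B)$ and $|\bar s_2|\le n^{1/4}$,*
$$\mathbb P\Big(\max_{t\le q}|U_t-\Phi(T^0_t)|>\epsilon_n\ \Big|\ X_1,\dots,X_n\Big)\le\epsilon_n.$$

The law of $U$ in part 1 includes the randomness of the simulations. Part 1 calibrates every test based on $U$, at all levels simultaneously. Part 2 does not assume that the model is true. It shows that the usual one-sided, two-sided and chi-squared tests based on $U$ have the limiting local power of the corresponding oracle tests. The calls made by Algorithm 2 depend neither on the data nor on earlier answers.

### 4.2 A matching lower bound

The lower bound already holds for Gaussian data with $p=q=1$.

**Example 4.2** (A Curve in the Plane). Let $\mathcal G$ consist of the functions $g$ that are holomorphic and bounded by $1$ on $|\theta|<2$, and real on the real axis. Let $\omega=(Z_{-1},Z_0,Z_1,\dots)$ have independent $N(0,1)$ entries, and set

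$$X_\theta(\omega)=\Big(\theta+Z_{-1},\ \ g(\theta)+\sqrt{1-\theta^2/16}\,\sum_{j\ge0}Z_j(\theta/4)^j\Big).\tag{5}$$

Then $X_\theta\sim N((\theta,g(\theta)),I_2)$, so the null hypothesis says that a normal mean lies on the graph of $g$. With $s(x)=x/C_0$ for a large absolute constant $C_0$, all of these simulators satisfy (R0)–(R2) whenever $r\le C_0^{-2}$.

Write $\beta_g(x,y)$ for the rejection probability of a test when the simulator is (5) and the data are i.i.d. $N((x,y),I_2)$.

**Theorem 4.3.** *Fix $\alpha\in(0,1)$ and $\Delta,\delta>0$. There are constants $C,n_0$, depending only on these numbers, such that the following holds for $n\ge n_0$, $N\ge1$ and $1\le k\le n$. If an $(N,k)$-procedure satisfies*

$$\beta_g\big(\theta,\ g(\theta)+\Delta/\sqrt n\big)\ge\alpha+\delta\qquad\text{for all }g\in\mathcal G,\ \theta\in\Theta,\tag{6}$$

*then*

$$\sup_{g\in\mathcal G,\ \theta\in\Theta}\big|\beta_g(\theta,g(\theta))-\alpha\big|\ge e^{-CR(n,N,k)}.$$

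*The lower bound $e^{-Cn}$ holds even if the test is told $g$.*

The bound extends to all $p$ and $q$, for small enough $r$, by appending independent Gaussian coordinates whose model is known.

**Corollary 4.4.** *Suppose that $\alpha+\delta<\Phi(\Phi^{-1}(\alpha)+\Delta/\sqrt2)$. Let $\varepsilon^*(n,N,k)$ be the infimum of the worst-case calibration error in Example 4.2, over $(N,k)$-procedures satisfying (6). For large $n$, $N\ge n^A$ and $1\le k\le n$,*

$$cR(n,N,k)\le-\log\varepsilon^*(n,N,k)\le CR(n,N,k).$$

Indeed, under the alternatives in (6), $T^0$ is asymptotically normal with variance one and mean $\Delta/\sqrt{1+g'(\theta)^2}$, uniformly in $g$ and $\theta$. Cauchy's estimate gives $|g'|\le1$ on $B$. By Theorem 4.1, the test that rejects when $U>1-\alpha$ therefore satisfies (6).

**Remark 4.5** (Where the Rate Comes From). Informally, an analytic function has a component of size $e^{-c\xi}$ at frequency $\xi$. Cancelling it from $n$ observations amplifies errors by $e^{C\xi^2/n}$. A simulator measures that component with noise about $N^{-1/2}(k/\xi)^k$. The largest $\xi$ at which the amplified noise is still small has order $R$.

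**Remark 4.6** (Conservative Tests). Suppose a test has type I error at most $\alpha+\varepsilon$, and power at least $\alpha-\varepsilon$ everywhere above the curve. By continuity, its calibration error is at most $\varepsilon$. Theorem 4.3 therefore also limits how close to unbiased a valid test can be.

## 5 Examples

### 5.1 Trading seeds against simulations

Table 1 lists some cases of Corollary 4.4, with $0<\gamma<1$ fixed. Up to constants in the exponent, using each seed $k$ times is equivalent to multiplying a budget of independent simulations by $(en/k)^k$.

*Table 1: Optimal calibration error.*

| Uses per seed | Calls | Optimal error |
|---|---|---|
| bounded | $n^A$ | $\exp\{-\Theta(\sqrt{n\log n})\}$ |
| bounded | $\exp(n^\gamma)$ | $\exp\{-\Theta(n^{(1+\gamma)/2})\}$ |
| $n^\gamma$ | $n^A$ | $\exp\{-\Theta(n^{(1+\gamma)/2}\sqrt{\log n})\}$ |
| $n$ | $n^A$ | $\exp\{-\Theta(n)\}$ |
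| unlimited | unlimited | $\exp\{-\Theta(n)\}$ |

The lower bounds in the first two rows apply to every version of the iterated bootstrap with fresh seeds, and to every test assembled from independent runs of OASIS.

### 5.2 Analytic simulators

Suppose that each record consists of the solution of a differential equation at finitely many times, plus Gaussian measurement error. Let the vector field be real analytic in the state, in $\theta$, and in a vector of random effects. Suppose that the random effects and initial state range over a compact set on which solutions exist for all $\theta\in B$. Holomorphic dependence on parameters and compactness give (R1) for rescaled linear summaries. Neither the likelihood nor $\mu$ typically has a closed form in such models.

The Burr model used by Awan and Cai [2020] can be simulated as $\log X=\theta_1^{-1}\log(e^{\omega/\theta_2}-1)$, with $\omega$ standard exponential. On a compact box of positive parameters, a small complex perturbation of size $\rho$ changes $\log X$ by at most $C\rho(1+|\log X|)$. Hence rescaled summaries of the form $(1+(\log x-t)^2)^{-1}$ satisfy (R1).

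In both examples, (R2) is the usual identification and nondegeneracy condition on the chosen summaries.

### 5.3 Confidence sets with nuisance parameters

Suppose that the model is indexed by $(\psi,\theta)$, and that for each $\psi$ the simulator $\theta\mapsto X_{\psi,\theta}$ satisfies (R0)–(R2) with the same $r$. Let $U(\psi)$ be the output of Algorithm 2 for that simulator. By Theorem 4.1, the set

$$\Big\{\psi:\ \sum_{t\le q}\Phi^{-1}(U_t(\psi))^2\le\chi^2_{q,1-\alpha}\Big\}$$

has coverage within $e^{-cR}$ of $1-\alpha$. Each candidate $\psi$ costs at most $N$ calls, and the set need not be connected. For analytic simulators, this gives confidence sets without the sufficiency and invariance structure used by Lillegård and Engen [1999].

## 6 Discussion

We have determined how accurately a nuisance parameter can be removed from a test when an analytic model is available only through simulation. A polynomial budget already gives accuracy beyond all polynomial orders. Exponential accuracy requires either exponentially many calls, or seeds that are reused a number of times proportional to $n$.

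Algorithm 2 establishes the rate, and we do not claim that it is competitive at moderate sample sizes. The exponent $A$ is large, and $\epsilon_n$ tends to zero slowly. The correction also relies on external randomization. We have not shown that OASIS itself attains any of these rates.

The optimal error for budgets close to $n$ remains open. So does the case of simulators that are discontinuous in $\theta$, such as those for discrete data and most rejection samplers, which (R1) excludes.

## 7 Supplementary materials

### 7.1 Background on analytic functions and concentration

Besides Cauchy's estimates, we use the following standard facts.

**(F1)** If a periodic function is holomorphic and bounded by $M$ on the strip of width $\rho$, then $|f_l|\le Me^{-\rho|l|}$.

**(F2)** (Two-constants theorem [Ransford, 1995, Section 4.3].) Fix an open disc, a nondegenerate closed segment in it, and a compact subset of it. There is $\gamma\in(0,1)$ with the following property. A holomorphic function bounded by $M$ on the disc and by $\varepsilon\le M$ on the segment is bounded by $\varepsilon^\gamma M^{1-\gamma}$ on the compact set.

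**(F3)** Write $\|f\|_w=\sum_l|f_l|w(l)$. If $w\ge1$, $w(0)=1$ and $w(l+l')\le w(l)w(l')$, this norm defines a commutative Banach algebra. In particular, the power series estimates for $\exp$ and $\log$ hold in this norm.

**(F4)** [Vershynin, 2018, Chapter 2] The centered average of $M$ i.i.d. variables with sub-Gaussian norm at most $\sigma$ has sub-Gaussian norm at most $C\sigma/\sqrt M$. It therefore exceeds $\sigma M^{-1/4}$ in modulus with probability at most $Ce^{-c\sqrt M}$. This last bound also holds when $\sigma$ bounds the sub-exponential norm.

### 7.2 Proofs and technical lemmas

In the proof of Theorem 4.1, the constants $c,C,\rho$ do not depend on $c_*$. We choose $c_*$ small, then $A$ large, and finally $n_0$ large. Note that $c_*\sqrt n\le\xi\le c_*n$, and that (R1) gives $\mathbb E|S_\theta|^2\le1$.

**Lemma 7.1** (Pilot). *With $n^C$ calls on distinct seeds, one can construct a function $T$ of $\bar s$ such that the following hold outside an event of probability $e^{-n}$.*

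1. *If $\bar s_1\in\mu_1(B)$, then $|T-T^0|\le Cn^{-1/2}(1+|\bar s_2|)$.*
2. *There is a holomorphic map $D$, bounded by $C$ on a complex $c$-neighborhood of $\mu(B)$, such that $T=\sqrt nD(\bar s)$ at the real points of that neighborhood.*
3. *We have $|D(\mu(\theta))|\le C/n$ on $B_\rho$, and $D'(\mu(\theta))\Sigma(\theta)D'(\mu(\theta))^\top=I_q+O(1/n)$ on $B$.*

*On the same event, the pilot determines the sign of $\det\nu'$ on $Q$.*

*Proof.* The functions $\mu$ and $\mathbb ES_\theta S_\theta^\top$ are bounded and holomorphic on $B_r$. By (F1), their Chebyshev series, truncated at degree $C\log n$, have error at most $1/n$ on some fixed $B_{\rho_1}$. Each coefficient is the mean of a sub-exponential variable computed from one call at $\cos\varphi$, with $\varphi$ uniform. By (F4), polynomially many calls estimate all these coefficients to any prescribed inverse-polynomial accuracy, with failure probability at most $e^{-n}$. The Chebyshev polynomials involved are bounded by $n^C$ on $B_{\rho_1}$. We thus obtain real polynomials $\tilde\mu,\tilde\Sigma$ within $C/n$ of $\mu,\Sigma$ on $B_{\rho_1}$.

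For small $\rho_2$, we have $|\mu_1(\theta)-\mu_1(\theta')|\ge(r/2)|\theta-\theta'|$ on $B_{\rho_2}$. For nearby pairs, compare $\mu_1'$ along the segment with its value at a nearby point of $B$, whose singular values are at least $r$. For the other pairs, project onto $B$ and use (R2). By Cauchy's estimate, $\tilde\mu_1$ satisfies the same inequality with $r/4$, and its Jacobian determinant has the same sign on $B$.

Both maps are therefore biholomorphic on $B_{\rho_2}$, and both images contain a complex $c$-neighborhood of $\mu_1(B)$. The inverses differ by $O(1/n)$ there, and they are real at real points.

Define $T$ by (2), using $\tilde\mu,\tilde\Sigma$ and solving the matching equation in $B_{\rho_2}\cap\mathbb R^p$. Set $T=0$ if this is not well defined. Since $\Gamma\succeq rI$ on $B$, the inverse square roots are holomorphic near $B$. Hence $T/\sqrt n$ and $T^0/\sqrt n$ extend to bounded holomorphic maps $D$ and $D^0$ near $\mu(B)$, with $D-D^0=O(1/n)$. The same comparison gives part 1, since both statistics are affine in $\bar s_2$. Part 3 follows from $D^0(\mu(\theta))=0$ and $(D^0)'(\mu(\theta))=\Gamma(\theta)^{-1/2}G(\theta)$. ∎

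We condition on a successful pilot until the end of the proof of Theorem 4.1. We fix a cell $j$ and write $h=h_j$, so that $h_l$ denotes a Fourier coefficient.

**Lemma 7.2.** *Let $Y$ be of Type II. For $1\le x\le c\sqrt n$, there is an event $\mathcal E_x$ for its seeds, of probability at least $1-Ce^{-cx^2}$, on which $Y$ extends holomorphically to the strip of width $\rho$ with*

$$|Y(\varphi)|\le C\exp(C\Lambda x|\operatorname{Im}\varphi|).\tag{7}$$

*Moreover, $|h-h^{(n)}|\le Ce^{-cn}$ on $\mathbb R^p$, and*

$$\sum_{|l|\le n}|h_l|e^{\rho|l|}\le Cn^{-1/7}.\tag{8}$$

*Proof.* Let $\bar S_\theta$ be the average summary over the $n$ seeds, and let $Z^*=\sqrt n\sup_{B_{r/2}}|\bar S_\theta-\mu(\theta)|$. By the mean value property, $Z^*\le C\int_{B_r}\sqrt n|\bar S_\theta-\mu(\theta)|$, where the integral is over volume in $\mathbb C^p$. So $Z^*$ has sub-Gaussian norm at most $C$, by (F4). Put $\mathcal E_x=\{Z^*\le x\}$.

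On $\mathcal E_x$, Lemma 7.1 shows that $T=\sqrt nD(\bar S_{\cos\varphi})$ is holomorphic and bounded by $Cx$ on a fixed strip. It is real for real $\varphi$, so $|\operatorname{Im}T|\le Cx|\operatorname{Im}\varphi|$ on a smaller strip.

The Fejér density equals $(2\pi)^{-1}\int_{-1}^1(1-|t|)e^{itz}dt$. Its cdf is therefore entire and bounded by $2e^{|\operatorname{Im}z|}$, and its derivatives are bounded on $\mathbb R$. It follows that $|\pi_j(z)|\le Ce^{C\Lambda|\operatorname{Im}z|}$, which gives (7). It also follows that the derivatives of $\pi_j$ of order $t\le3$ are $O(\Lambda^t)$ on $\mathbb R^q$.

Let $\mathcal E=\mathcal E_{c\sqrt n}$ and $h^*=\mathbb E[Y1_{\mathcal E}]$. Then $|h-h^*|\le Ce^{-cn}$ on $\mathbb R^p$. On the strip, $h^*$ is holomorphic and bounded by $C\mathbb Ee^{C\Lambda(1+Z^*)}\le Ce^{C\Lambda^2}=n^{o(1)}$.

For real $\theta$, on $\mathcal E$ we have

$$T=\sqrt nD'(\mu(\theta))(\bar S_\theta-\mu(\theta))+O\big((1+Z^{*2})/\sqrt n\big).$$

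The expectation of $\pi_j$ under $N(0,I_q)$ is exactly $J^{-q}$. Replacing the summands of the linear term by Gaussians one at a time (Lindeberg's argument) gives $|h|\le C\Lambda^3/\sqrt n$. With (F1), we obtain

$$|h^*_l|\le C\min\{n^{-1/3},\ n^{o(1)}e^{-\rho|l|}\}\le Cn^{-1/7}e^{-\rho|l|/2}.$$

Since $|h_l-h^*_l|\le Ce^{-cn}$, both remaining claims follow after decreasing $\rho$. ∎

The next lemma is where the budget and the reuse of seeds enter. For a constant $b\ge1$, define

$$w(l)=\exp\{b\,\xi\,(|l|\wedge\xi)/n\},\qquad v(l)=\exp\{b\,(|l|\wedge\xi)^2/n\}.$$

The weight $w$ satisfies (F3), and $v(l)\le w(l)\le e^{b\xi^2/n}\wedge e^{bc_*|l|}$.

**Lemma 7.3** (Sketches). *Fix $b$. For a suitable $c_1$, small $c_*$ and large $A$, Algorithm 1 makes at most $\sqrt N$ calls and uses each seed at most $k$ times. If $y_l$ are the Fourier coefficients of $\mathbb EY$, then $\mathbb E\hat y_l=y_l$ and $\mathbb E|\hat y_l|^2\le1$. Outside an event of probability $n^Ce^{-c\xi}$, for all $|l|\le n$,*

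$$|\hat y_l-y_l|\le n^{-a}/w(l)\ \ \text{(Type I)},\qquad |\hat y_l-y_l|\le n^{-a}/v(l)\ \ \text{(Type II)}.$$

*Proof.* Unbiasedness was shown after (3). The second moment bound follows from $|Z_{l,d}|\le\sup_{\mathbb R^p}|Y|$. There are at most $(2n+1)^pMkn\le\sqrt N$ calls, and each seed is used at most $d(l)+1\le k$ times.

*Case 1: $\log N\ge k\log(en/k)$.* Here $w(l)\le e^{b\xi^2/n}\le N^{2bc_*^2}\le N^{1/32}$. By (F4), all errors are at most $CN^{-1/16}$ outside an event of probability $e^{-n}$. This suffices when $A$ is large.

*Case 2: $\log N<k\log(en/k)$.* Then $k\ge2$. Since $k\log(en/k)\le n$,

$$c_*^2\,nk\log(en/k)\le\xi^2\le2c_*^2\,nk\log(en/k).\tag{9}$$

Write $d=d(l)$. A $d$-th difference is bounded by the $d$-th power of its step times the supremum of the $d$-th derivative, and the step in (3) is at most $\pi\sqrt p/|l|$. For $d\ge1$, apply Cauchy's estimate with radius $\rho$ for Type I. For Type II, use radius $\rho\wedge(d/(\Lambda\sqrt\xi))$ and (7) with $x=\sqrt\xi$. For some $C_1\ge1$ this gives

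$$|Z_{l,d}|\le\sup_{B_r}|S_\theta|\,\Big(\frac{C_1d}{|l|}\Big)^d\quad\text{(Type I)},$$

$$|Z_{l,d}|\le C\Big(\frac{C_1\max(d,\Lambda\sqrt\xi)}{|l|}\Big)^d\quad\text{on }\mathcal E_{\sqrt\xi}\quad\text{(Type II)}.$$

These bounds also hold for $d=0$, with the powers read as $1$. Set $c_1=1/(eC_1)$ and $\psi(x)=(k/2)\log(1+c_1x/k)$. We claim that

$$(C_1d/|l|)^d\le e^{1-\psi(|l|)}\le e/w(l).\tag{10}$$

If $d=\lfloor c_1|l|\rfloor$, the left side is at most $e^{-d}\le e^{1-c_1|l|}$. Otherwise $d=k-1$, and it equals $(ey)^{-(k-1)}$ with $y=c_1|l|/(k-1)\ge1$. Since $ey\ge1+y$, the first inequality holds in both cases.

For the second inequality, (9) and concavity of the logarithm give

$$\psi(\xi)\ge\frac{c_1c_*k}{2}\log\big(1+\sqrt{n/k}\big)\ge\frac{c_1c_*}{8}\,k\log(en/k)\ge\frac{b\xi^2}{n},$$

provided that $c_*\le c_1/(16b)$. The function $\psi$ is increasing and concave, with $\psi(0)=0$. Hence $\psi(|l|)\ge\log w(l)$, which proves (10).

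For Type I, $Z_{l,d}$ thus has sub-Gaussian norm at most $C/w(l)$, and (F4) gives the claim.

For Type II, we show that $|Z_{l,d}|\le Cn/v(l)$ on $\mathcal E_{\sqrt\xi}$. There are three possibilities.

- If $|l|\le\Lambda^2\sqrt n$, then $v(l)\le e^{b\Lambda^4}\le n$, while $|Z_{l,d}|\le1$.
- If $d\ge\Lambda\sqrt\xi$, then (10) applies.
- Otherwise, $\lfloor c_1|l|\rfloor>\Lambda\sqrt n>d$, so $d=k-1<\Lambda\sqrt n$. Then (9) gives $\xi\le n^{4/5}$, and so $C_1\Lambda\sqrt\xi/|l|\le n^{-1/10}$. Hence $|Z_{l,d}|\le Cn^{-k/20}\le Ce^{-b\xi^2/n}$, by (9) with $c_*$ small.

In Case 2 there are only $n^C$ copies of the variables $Z_{l,d}$. Outside an event of probability $n^Ce^{-c\xi}$, each equals its truncation $Z_{l,d}1_{\mathcal E_{\sqrt\xi}}$. Truncation changes the mean by at most $Ce^{-c\xi}$. This is less than $n^{-a}/(2v(l))$, because $\log v(l)\le bc_*\xi$. Applying (F4) to the truncated variables completes the proof. ∎

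**Lemma 7.4** (Oscillatory Integrals). *Fix a small $\rho>0$. There is $c_2\in(0,1]$ with the following property. Let $m\in\mathbb Z^p$, and let $F$ be holomorphic on the strip of width $\rho$, with $|F(\varphi)|\le\exp(c_2|m||\operatorname{Im}\varphi|)$. Then*

$$\Big|\int_Q\kappa\,F\,e^{-im\cdot\nu}\,d\varphi\Big|\le C\exp\{-c(|m|\wedge\xi)^2/\xi\}.$$

*Proof.* We may assume $m\ne0$. The function $\chi$ is entire, and $|\chi(\varphi+iy)|\le e^{\xi|y|^2/2}\chi(\varphi)$ for real $\varphi,y$. Also, $\chi(\varphi)\le Ce^{-c\xi}$ wherever $\chi_1(\varphi)\ne1$.

Let $\tau=c_3(|m|\wedge\xi)/\xi$ with $c_3$ small, and deform the domain of integration by

$$\varphi\mapsto\varphi-i\tau\chi_1(\varphi)\,\nu'(\varphi)^{-1}m/|m|.$$

Only points in the support of $\chi_1$ move. Near them $\kappa=\chi$, so the integrand is holomorphic, and Stokes' theorem shows that the integral is unchanged. The Jacobian of the deformation is bounded.

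On the new contour, Taylor's theorem gives $|e^{-im\cdot\nu}|\le\exp(-\frac34\tau\chi_1|m|)$. For small $c_2$, we also have $|F|\le\exp(\frac14\tau\chi_1|m|)$. The integrand is therefore at most $\exp(C\xi\tau^2-\tau|m|/2)$ where $\chi_1=1$, and at most $C\exp(C\xi\tau^2-c\xi)$ elsewhere. Both bounds have the required form when $c_3$ is small. ∎

We now fix $b=8/c_2^2$.

**Lemma 7.5** (Poisson Product). *Let $y_1,y_2,\dots$ be i.i.d. real variables with $\mathbb Ey_1^2\le\sigma^2$, and let $\Pi=\Pi(\lambda;y_1,y_2,\dots)$. Then*

$$\mathbb E|\Pi|^2\le e^{\sigma^2/\lambda},\qquad|\mathbb E\Pi-e^{i\mathbb Ey_1}|\le e^{\sigma^2/(2\lambda)-\lambda/6},\qquad|\Pi|\le\exp\Big(\sum_{t\le2\lambda}\frac{y_t^2}{2\lambda^2}\Big).$$

*Proof.* We have $\mathbb Ez^K=e^{\lambda(z-1)}$. Without its indicator, the product therefore has mean $e^{i\mathbb Ey_1}$ and second absolute moment at most $e^{\sigma^2/\lambda}$. The first two claims follow, using Cauchy–Schwarz and $\mathbb P(K>2\lambda)\le e^{-\lambda/3}$. The third follows from $|1+ix|\le e^{x^2/2}$. ∎

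**Lemma 7.6.** *Suppose that the data follow the model at $\theta=\cos\varphi_0$, with $\varphi_0\in Q_0$. Then $\check h=\check h_j$ satisfies*

$$\mathbb E\check h^2\le n^Ce^{2\xi^2/n},\qquad|\mathbb E\check h-h(\varphi_0)|\le n^Ce^{-c\xi},\qquad\mathbb P(|\check h|>n^{-1/8})\le n^Ce^{-c\xi}.$$

*Proof.* Write $\check h=\sum_{|m|\le\xi}\hat f_mP_m$, and set

$$\hat f_m=(2\pi)^{-p}\int_Q\kappa\,\hat h\,\hat V\tilde P_m\,d\varphi,\qquad f_m=(2\pi)^{-p}\int_Q\kappa\,h^{(n)}Ve^{-im\cdot\nu}\,d\varphi.$$

*Step 1: the coefficients $f_m$.* Define $f=(\kappa h^{(n)})\circ\nu^{-1}$ on $\nu(Q)\subset[-1,1]^p$. Extend it by zero to $[-\pi,\pi]^p$, and then periodically. By a change of variables, the $f_m$ are its Fourier coefficients.

The derivatives of $\kappa$ of any fixed order are bounded independently of $\xi$. So by (8), the derivatives of $f$ up to order $2p+2$ are $O(n^{-1/7})$, and $|f_m|\le Cn^{-1/7}(1+|m|)^{-2p-2}$. By (8) again, $h^{(n)}V$ is $O(n^{-1/7})$ on a strip, so Lemma 7.4 also bounds $f_m$. The geometric mean of the two bounds is

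$$|f_m|\le Cn^{-1/7}(1+|m|)^{-p-1}\exp\{-c(|m|\wedge\xi)^2/\xi\}.\tag{11}$$

Since $\kappa(\varphi_0)=1-O(e^{-c\xi})$, Fourier inversion at $u=\nu(\varphi_0)$ gives

$$\sum_{|m|\le\xi}f_me^{im\cdot u}=h(\varphi_0)+O(e^{-c\xi}).\tag{12}$$

*Step 2: moments.* For $|m|\le\xi\le c_*n$, Lemma 7.5 gives $\mathbb E|P_m|^2\le e^{2\xi^2/n}$ and $\mathbb EP_m=e^{im\cdot u}+O(e^{-cn})$. By Lemma 7.3, $\mathbb E(m\cdot\hat\nu_t(\varphi))^2\le Cn^{2p+2}\le L$. Hence

$$\mathbb E|\tilde P_m|^2\le e,\qquad\mathbb E\tilde P_m=e^{-im\cdot\nu^{(n)}}+O(e^{-L/6}).$$

The rows of the determinant $\hat V$ are independent, so $\mathbb E\hat V=\pm\det(\nu^{(n)})'$ and $\mathbb E\hat V^2\le n^C$. Also $\mathbb E\hat h=h^{(n)}$ and $\mathbb E\hat h^2\le n^C$.

The four factors $P_m,\tilde P_m,\hat V,\hat h$ are independent, which proves the second moment bound. By (F1), $\nu^{(n)}-\nu$ and its first derivatives are $O(e^{-cn})$. Thus $\mathbb E\hat f_m=f_m+O(e^{-cn})$, and (12) proves the bound on the bias.

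*Step 3: size.* Consider the event on which all sketches satisfy the bounds of Lemma 7.3, the Poisson count $\tilde K$ in $\tilde P_m$ satisfies $|\tilde K/L-1|\le L^{-1/4}$, and $\sum_t|s_1(X_t)|^2\le n$. The second condition fails with probability at most $2e^{-c\sqrt L}$. The third fails with probability at most $(2/e)^n$, by (R1) and Markov's inequality. So the event fails with probability at most $n^Ce^{-c\xi}$. On it, Lemma 7.5 gives

$$|P_m|\le e^{2|m|^2/n}.\tag{13}$$

Since $w(l)\le e^{bc_*|l|}$, the functions $\nu$, $\nu'$, $V$ and $h^{(n)}$ have $w$-norm at most $C$ when $c_*$ is small. Each sketch of $\nu$, and each of its first derivatives, has error at most $Cn^{p+1-a}$ in that norm. Put $\eta=n^{-p-1}$, and recall that $a=8p+12$. By (F3), with errors measured in $\|\cdot\|_w$,

$$\sum_{t\le\tilde K}\log(1-im\cdot\hat\nu_t/L)=-im\cdot\nu+O\big(n^{p+2-a}+nL^{-1/4}+n^2/L\big)=-im\cdot\nu+O(\eta).$$

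Consequently $\hat V\tilde P_m=e^{-im\cdot\nu}(V+E_1)$ with $\|E_1\|_w\le C\eta$. Also $\hat h=h^{(n)}+E_2$ with $\|E_2\|_v\le C\eta$. Therefore

$$\hat f_m-f_m=(2\pi)^{-p}\int_Q\kappa\,H\,e^{-im\cdot\nu}\,d\varphi,\qquad H=E_2(V+E_1)+h^{(n)}E_1.$$

In each of these two products, one factor has $v$-norm $O(\eta)$ and the other has $v$-norm $O(1)$. A frequency of length at least $x$ in a product requires a frequency of length at least $x/2$ in one factor. Hence

$$\sum_{|l|\ge x}|H_l|\le C\eta\,e^{-bx^2/(4n)}\qquad(0\le x\le\xi).$$

Expand $H$ in its Fourier series. Apply Lemma 7.4 with $F=e^{il\cdot\varphi}$ to the terms with $|l|\le c_2|m|$, and bound the other integrals by a constant. For $|m|\le\xi$, this gives

$$|\hat f_m-f_m|\le C\eta\big(e^{-c|m|^2/\xi}+e^{-bc_2^2|m|^2/(4n)}\big)\le C\eta\,e^{-2|m|^2/n},\tag{14}$$

by the choice of $b$ and because $\xi\le c_*n$. For small $c_*$, the exponential in (11) is likewise at most $e^{-2|m|^2/n}$ when $|m|\le\xi$. Combining (11), (13) and (14),

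$$|\check h|\le Cn^{-1/7}+C\eta n^p\le n^{-1/8}.\qquad∎$$

*Proof of Theorem 4.1.* The pilot and the $n^C$ sketches use at most $n^C+n^C\sqrt N\le N$ calls. No seed is used more than $k$ times.

Whatever the data and simulations, $\sum_j\bar h_j=0$ and $|\bar h_j|\le2n^{-1/8}\le n^{-1/10}J^{-q}$. Hence the $p_j$ sum to one, and

$$p_j\ge(1-n^{-1/10})\,\pi_j(T)\ge0.\tag{15}$$

For part 1, Lemma 7.6 and Cauchy–Schwarz show that clipping changes the mean of $\check h_j$ by at most $n^C\exp(\xi^2/n-c\xi/2)$. Since $\xi^2/n\le c_*\xi$, this is at most $n^Ce^{-c\xi/4}$ for small $c_*$. Centering at most doubles the largest bias, because $\sum_jh_j=0$. So $\mathbb E\bar h_j=h_j(\varphi_0)+O(n^Ce^{-c\xi})$.

By definition, $\mathbb E\pi_j(T)=J^{-q}+h_j(\varphi_0)$. Therefore

$$\mathbb Ep_j=J^{-q}+O(n^Ce^{-c\xi}).$$

Sum over cells and add the probability that the pilot fails. Since $\xi=c_*R\ge c_*\sqrt n$, polynomial factors can be absorbed into the exponent, and part 1 follows.

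For part 2, (15) allows a coupling in which the selected cell contains $T+W/\Lambda$ with probability at least $1-n^{-1/10}$. Let $\Phi_\Lambda$ be the cdf of $Z+W_1/\Lambda$. On this event, $|U_t-\Phi_\Lambda(T_t+W_t/\Lambda)|\le1/J$ for every $t$. Now $\Phi_\Lambda\to\Phi$ uniformly, $\Phi$ is Lipschitz, and $W/\Lambda\to0$ in probability. Finally, $|T-T^0|\le Cn^{-1/4}$ on a successful pilot, by Lemma 7.1. These bounds are uniform over the stated datasets and simulators. ∎

*Proof of Theorem 4.3.* Constants may now depend on $\alpha,\Delta,\delta$, and the notation is local to this proof. Let $\varepsilon$ be the worst-case calibration error, and let $\ell=k\log(en/k)+\log N$. Note that $\ell\ge\max(k,\log n)$ and $\Theta\supset[-1/2,1/2]$.

*Step 1: the bound $e^{-Cn}$.* This step uses analytic continuation of a power function, an idea developed by Linnik [1968]. Take $g(\theta)=(\theta/4)\sqrt{1+\theta/4}$, which lies in $\mathcal G$. Whatever the test knows, $\beta_g$ is a Gaussian integral of a function with values in $[0,1]$. It is therefore entire, and

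$$|\beta_g(x,y)|\le\exp\{n(\operatorname{Im}x)^2/2+n(\operatorname{Im}y)^2/2\}.$$

The function $F(t)=\beta_g(4(t^2-1),\,t(t^2-1))-\alpha$ is bounded by $e^{Cn}$ on $|t|<4$. It is bounded by $\varepsilon$ on a fixed real interval around $1$, where its argument lies on the null curve. By (F2), $|F|\le\varepsilon^\gamma e^{Cn}$ on $|t|\le2$.

For real $t$ near $-1$, the argument is $(\theta,-g(\theta))$ with $\theta=4(t^2-1)$. For large $n$, we can choose such a $t$ with $\theta\in\Theta$ and $-2g(\theta)=\Delta/\sqrt n$. Then $F(t)\ge\delta$ by (6), so $\varepsilon\ge e^{-Cn}$ after increasing $C$.

This proves the last assertion of the theorem. It also proves the first when $\ell>c'n$, for any fixed $c'>0$. From now on, assume $\ell\le c'n$, where $c'\le1$ is chosen in Step 4.

*Step 2: what $k$ uses of a seed reveal.* Let $\xi=H\sqrt{n\ell}=HR$ for a large constant $H\ge1$, so that $\xi\ge k$. Consider the simulator (5) with $g(\theta)=\tau\cos(\xi\theta)$. It is defined for all real $\tau$, and $g\in\mathcal G$ when $|\tau|\le e^{-2\xi}$. Write $\beta(x,y,\tau)$ for the rejection probability.

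Repeated calls with the same label and parameter carry no information and may be removed. Fix the data and the internal randomness of the procedure. The density of the answers is a product of successive conditional densities. Grouping these by label gives, for each seed, the joint Gaussian density at the points that were queried, even if they were chosen adaptively. The likelihood ratio of $\tau$ against $0$ is therefore

$$\exp(\tau\mathcal M-\tau^2\mathcal V/2),$$

where $\mathcal M$ and $\mathcal V$ are real functions of the transcript. A seed queried at $\theta_1,\dots,\theta_d$, with $d\le k$, contributes to $\mathcal V$ the squared Mahalanobis length of $(\cos\xi\theta_t)_{t\le d}$. By (5), this equals

$$\min\Big\{\sum_jz_j^2:\ \sum_jz_j(\theta_t/4)^j=f(\theta_t)\ \text{for }t\le d\Big\},\qquad f(\theta)=\frac{\cos\xi\theta}{\sqrt{1-\theta^2/16}}.$$

We bound the minimum using the Newton interpolant

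$$\sum_{j<d}f[\theta_1,\dots,\theta_{j+1}]\prod_{t\le j}(\theta-\theta_t).$$

Cauchy's estimate with radius $k/\xi\le1$ bounds a divided difference of order $j$ by $\sup_B|f^{(j)}|/j!\le2e^k(\xi/k)^j$. In the basis of powers of $\theta/4$, the $j$-th product has coefficients whose absolute values sum to at most $5^j$. The coefficient vector of the interpolant thus has length at most $2e^k\sum_{j<k}(5\xi/k)^j\le(5e\xi/k)^k$. Hence $\mathcal V\le N(5e\xi/k)^{2k}$ for every transcript.

Put $D^2=n+N(5e\xi/k)^{2k}$. Since $\xi/k=H\sqrt{n/k}\sqrt{\ell/k}$ and $k\log(\ell/k)\le\ell$, there is an absolute constant $C_2$ with

$$\log D\le C_2\,\ell\log(eH).\tag{16}$$

For complex $\tau$, the modulus of the likelihood ratio is its value at $\operatorname{Re}\tau$ times $\exp(\mathcal V(\operatorname{Im}\tau)^2/2)$. The same identity holds for the Gaussian data, with $n$ in place of $\mathcal V$. It follows that $\beta$ is entire, with

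$$|\beta(x,y,\tau)|\le\exp\Big\{\frac n2(\operatorname{Im}x)^2+\frac{D^2}2\big[(\operatorname{Im}y)^2+(\operatorname{Im}\tau)^2\big]\Big\}.\tag{17}$$

*Step 3: calibration constrains the Taylor coefficients.* Expand

$$\beta(x,y,\tau)-\alpha=\sum_{u,v\ge0}A_{uv}(x)\,y^u\tau^v.$$

By (17) and Cauchy's estimate with radii $1/D$,

$$|A_{uv}(x)|\le4D^{u+v}e^{n(\operatorname{Im}x)^2/2}.\tag{18}$$

For real $\theta$, the function $\tau\mapsto\beta(\theta,\tau\cos\xi\theta,\tau)-\alpha$ is bounded by $4$ on $|\tau|\le1/D$. Its $j$-th Taylor coefficient is

$$F_j(\theta)=\sum_{u+v=j}A_{uv}(\theta)\cos^u(\xi\theta),$$

so $|F_j(\theta)|\le4D^j$.

For large $H$, (16) and $\xi\ge H\ell$ give $e^{-2\xi}\le1/D$. When $\theta\in\Theta$, the same function of $\tau$ is bounded by $\varepsilon$ on the real diameter of the disc $|\tau|\le e^{-2\xi}$. Rescaling this disc, and applying (F2) and Cauchy's estimate, gives

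$$|F_j(\theta)|\le4\varepsilon^\gamma(2e^{2\xi})^j\qquad(\theta\in\Theta),\tag{19}$$

where $\gamma>0$ is an absolute constant.

Let $\phi_n$ be the $N(0,1/n)$ density. For any nonzero integer $m$, shift the line of integration by $\pm i\xi/(2n)$, with the sign of $m$. By (18),

$$\Big|\int\phi_n(\theta)A_{uv}(\theta)e^{im\xi\theta}\,d\theta\Big|\le4D^{u+v}e^{-\xi^2/(4n)}=4D^{u+v}e^{-H^2\ell/4}.\tag{20}$$

Now integrate $F_j(\theta)e^{-ij\xi\theta}$ against $\phi_n$. For $u\le j$, the trigonometric polynomial $\cos^u(\xi\theta)e^{-ij\xi\theta}$ has nonnegative coefficients that sum to one. It has a constant term only when $u=j$, and that term is $2^{-j}$. All other terms are controlled by (20). Using (19) on $\Theta$, and $\int_{\Theta^c}\phi_n\le2e^{-n/8}$, we obtain

$$2^{-j}\Big|\int\phi_nA_{j0}\Big|\le4\varepsilon^\gamma(2e^{2\xi})^j+8D^je^{-n/8}+4(j+1)D^je^{-H^2\ell/4}.\tag{21}$$

*Step 4: comparison with the power.* For real $\theta$ and $j\ge1$, the Hermite expansion of the Gaussian likelihood ratio and Cauchy–Schwarz give $|A_{j0}(\theta)|\le n^{j/2}/\sqrt{j!}$. Choose $j_0$ so that $\sum_{j>j_0}\Delta^j/\sqrt{j!}\le\delta/4$. By (6) with $g=0$, for large $n$,

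$$\frac{3\delta}4\le\int\phi_n(\theta)\big[\beta(\theta,\Delta/\sqrt n,0)-\alpha\big]\,d\theta\le\frac\delta4+\sum_{j\le j_0}\Big|\int\phi_nA_{j0}\Big|.$$

By (16), we can choose $H$ so large that $D^{j_0}e^{-H^2\ell/4}\le e^{-\ell}\le1/n$. We can then choose $c'$ so small that $D^{j_0}\le e^{n/16}$. Now (21) gives

$$\delta/2\le C\varepsilon^\gamma e^{2j_0\xi}+o(1),$$

uniformly in $N$ and $k$. Since $\xi=HR$, we conclude that $\varepsilon\ge e^{-CR}$. ∎
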